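\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\SC}{\textsc{SetCover}}
\newcommand{\DS}{\textsc{DominatingSet}}

\title{Hide-And-Seek:\\ Nearly Tight Query and Message Bounds for Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of an unweighted \SC{} instance with $n$ elements and $m$ sets must be inspected to approximate it, when local computation is free. Let $N=n+m$.
Our first result gives the number of adjacency-list, degree and membership queries needed to \emph{estimate} the optimum within a factor $\alpha\le\min\{n,m\}/\log^9N$. It is $\tilde\Theta(mn^{1/\lfloor\alpha\rfloor}+n\sqrt m)$ for every constant non-integer $\alpha>1$, and $\tilde\Theta(m/\alpha+n\sqrt m/\alpha^{3/2})$ for $\alpha\ge\log N$.
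Likewise, estimating the domination number of an $N$-node graph takes $\tilde\Theta((N/\alpha)^{3/2})$ queries for all $\alpha$ between $2+\varepsilon$ and $N/\log^{10}N$. The previous lower bound for estimation was only linear at logarithmic factors.
Our second result is a distributed $KT_0$ algorithm with expected approximation ratio $2+\varepsilon$. It runs in polynomially many rounds and sends $\tilde O(N\sqrt\Delta)$ messages, where $\Delta$ is the maximum degree. The constant $2$ is a sharp threshold: for large $\Delta$, every smaller constant ratio requires $\Omega(N\Delta/\log\Delta)$ messages.
\end{abstract}

\section{Introduction}

An instance of \SC{} consists of a universe $\mathcal U$ of $n$ elements and a family of $m$ subsets. We seek a smallest subfamily whose union is $\mathcal U$, and write $\OPT$ for its size. The special case in which the sets are the closed neighborhoods of a graph is \DS{}. The \emph{problem graph} has $N=n+m$ nodes and joins each set to its elements. We let $\Delta$ bound its degrees.

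The problem graph can have order $N^2$ edges, and two lines of research try to avoid looking at most of them. A sublinear algorithm queries the graph. Indyk et al.~\cite{IMRVY} find an $O(\log n)$-approximate cover with $\tilde O(m+n\sqrt m)$ queries.\footnote{The tilde hides factors polylogarithmic in $N$. An event holds w.h.p.\ if it fails with probability $O(N^{-c})$ for a constant $c\geq 1$ of our choice.} A distributed algorithm uses the graph as its network and pays for each message. G\"otte, Kolb, Scheideler and Werthmann~\cite{GKSW} obtain the expected ratio $O(\log\Delta)$ with $\tilde O(N\sqrt\Delta)$ messages. They also connect the two settings by simulating each message with a query.

On dense instances both algorithms cost about $N^{3/2}$. As evidence that this is necessary, \cite{GKSW} quotes from \cite{IMRVY} a bound of $\tilde\Omega(m\sqrt n)$ queries for constant ratios. The theorems of \cite{IMRVY} give this much only for ratios below $3/2$. For a general ratio $\alpha$ they give $\tilde\Omega(mn^{1/(2\alpha)})$, which is about $m$ at $\alpha=\log n$. This leaves room for a near-linear algorithm, above all if we only want the value of the optimum. Indeed, sublinear algorithms can often estimate a value much faster than they can find a solution. So we ask:
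\[
(Q.1)\quad\textit{How many queries does it take to estimate $\OPT$ within a factor $\alpha$?}
\]
On the distributed side, Dufoulon et al.~\cite{DPPPR} showed that ratios below $5/4$ for \DS{} require $\Omega(N^2)$ messages. The cost therefore drops somewhere between the ratios $5/4$ and $O(\log\Delta)$:
\[
(Q.2)\quad\textit{What is the best ratio that $\tilde O(N\sqrt\Delta)$ messages can achieve?}
\]

We answer (Q.1) up to polylogarithmic factors for all non-integer constants $\alpha$, and for all $\alpha\ge\log N$, provided that $\min\{n,m\}\ge\alpha\log^9N$ (Theorem~\ref{thm:query}). We allow list, degree and membership queries. For $m=n$ the answer is
\[
\tilde\Theta(N^2)\ \text{ for constant }\alpha<2,
\qquad
\tilde\Theta\big((N/\alpha)^{3/2}\big)\ \text{ for }2+\varepsilon\le\alpha\le N/\log^{10}N .
\]
In particular, the bound $\tilde O(m+n\sqrt m)$ of Indyk et al.\ is optimal, even for algorithms that only estimate the optimum within a polylogarithmic factor.

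The answer to (Q.2) is a threshold at $2$. We reach the expected ratio $2+\varepsilon$ with $\tilde O(N\sqrt\Delta)$ messages (Theorem~\ref{thm:alg}). For large $\Delta$, no constant ratio is possible with substantially fewer messages, and each constant ratio below $2$ needs $\Omega(N\Delta/\log\Delta)$ (Theorem~\ref{thm:msg}). Unlike the algorithm of \cite{GKSW}, ours takes polynomially many rounds. All our algorithms solve \SC{} instances exactly in local computation, which neither cost measure charges for.

The main technical contribution is the lower bound $\tilde\Omega(n\sqrt m/\alpha^{3/2})$. For $m=n$ and small $\alpha$, the idea is as follows. About $\sqrt n$ known sets cover all but about $\sqrt n$ \emph{hidden} elements. Testing whether an element is hidden takes about $\sqrt n$ queries, so finding one takes about $n$. This alone does not obstruct estimation, because an algorithm can find a few hidden elements and extrapolate. We therefore plant a second, secret family of sets. In one distribution it covers all hidden elements, and in the other it misses so many that the optimum is much larger. The number of secret sets containing a hidden element has the same low moments in both distributions. We show that an adaptive algorithm gains nothing until it has located logarithmically many secret sets of a \emph{single} element, and that this requires finding a $1/\mathrm{polylog}\,N$ fraction of all hidden elements.

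After reviewing related work, we collect two tools in Section~\ref{sec:prelim}. Section~\ref{sec:query} treats queries and Section~\ref{sec:kt0} treats messages. Each of these two sections begins with its model.

\subsection{Related Work}

The closest work is that of Indyk et al.~\cite{IMRVY}. For optimum $k$, they find $(\alpha+\varepsilon)$-approximate covers with $\tilde O(m(n/k)^{1/(\alpha-1)}+nk)$ queries, and $(1+\varepsilon)$-approximate covers with $\tilde O(mn/k)$ queries. Their lower bounds for estimation are $\tilde\Omega(mn)$ for $\alpha<3/2$ and $\tilde\Omega(m(n/k)^{1/(2\alpha)})$ for small $k$. They also prove the bounds $\tilde\Omega(mn/k)$ for finding a $1.01$-approximate cover and $\Omega(nk)$ for verifying a given cover, and offer the latter as evidence that the term $nk$ is unavoidable. For bounded degrees, the optimum can be estimated within a factor $O(\log\Delta)$ and additive error $\varepsilon n$ with a number of queries independent of $N$~\cite{NO}.

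Our upper bounds use set and element sampling, which come from streaming algorithms \cite{DIMV,HIMV}. Assadi~\cite{A} showed that $\tilde\Theta(mn^{1/\alpha})$ is the space complexity of multi-pass streaming for small $\alpha$. Our term $mn^{1/\lfloor\alpha\rfloor}$ is the query analogue, and both bounds on that term follow his ideas. Subsampling the elements in order to estimate the optimum is due to Assadi, Khanna and Li~\cite{AKL}. Assadi and Sundaresan~\cite{AS} recently proved streaming lower bounds for polylogarithmic factors. These decay with the number of passes, whereas our algorithms may be fully adaptive.

Moment matching was used by Raskhodnikova et al.~\cite{RRSS} for lower bounds on support size. Lemma~\ref{lem:bits} is a form of the known fact that distributions with equal small marginals can differ on the OR function~\cite{BIVW}. Supporting them on squares follows \v{S}palek~\cite{S}. Padding adjacency lists with uninformative entries is standard, see e.g.~\cite{BRR}.

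Our distributed algorithm keeps the outline of \cite{GKSW}: a sampled first stage, followed by a second stage on the remaining edges. It clusters by random start times as in Miller et al.~\cite{MPX,MPVX}. Chang and Li~\cite{CL} used such clusterings for covering problems with unbounded messages. A $(1+\varepsilon)$-approximation of \DS{} with $\tilde O(N^2)$ messages is given in \cite{DPPPR}.

\section{Preliminaries}\label{sec:prelim}

Every element lies in at least one set. For $W\subseteq\mathcal U$, let $\OPT(W)$ be the least number of sets that cover $W$. We write $[g]=\{1,\dots,g\}$, take $\log$ to base $2$, and put $\lambda=c\ln N$ for a large constant $c$.

\begin{lemma}[Sampling, cf.~\cite{DIMV,HIMV}]\label{lem:sample}
The following statements hold w.h.p.
\begin{enumerate}
\item If $h\ge\lambda m/d$, then $h$ independent uniformly random sets cover all elements of degree at least $d$.
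\item Sample each element of a fixed $W\subseteq\mathcal U$ independently with probability $p$. For all $h\ge0$, every family of $h$ sets that covers the sample misses at most $(h+1)\lambda/p$ elements of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first statement, a given element is missed with probability at most $e^{-hd/m}\le N^{-c}$. In the second, a family that misses more elements covers the sample with probability at most $N^{-c(h+1)}$, and there are at most $N^h$ families of size $h$. Union bounds finish both proofs.
\end{proof}

\begin{lemma}[Matching marginals]\label{lem:bits}
Let $t\ge2$ and $L=t^2$. There are distributions $\nu_{\rm odd}$ and $\nu_{\rm even}$ on $\{0,1\}^L$ that agree on every set of at most $t-1$ coordinates, such that the zero vector has probability $0$ under $\nu_{\rm odd}$ and at least $1/t$ under $\nu_{\rm even}$.
\end{lemma}
\begin{proof}
Let $Z$ be the sum of $2t$ fair bits minus $t$. Condition on $Z$ being odd or even, respectively, and output a uniformly random vector with exactly $Z^2$ ones.
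The $2t$-th finite difference of a polynomial $P$ of degree less than $2t$ vanishes:
\[
\sum_{z=-t}^{t}(-1)^z\binom{2t}{t+z}P(z)=0 .
\]
So each parity has probability $1/2$, and $P(Z)$ has the same expectation under both parities. Given $Z$, the probability that $j$ fixed coordinates are all $1$ is $\binom{Z^2}{j}/\binom Lj$. This is a polynomial in $Z$ of degree $2j$, so its expectations agree for $j\le t-1$. Inclusion--exclusion gives agreement for all patterns. Finally, the output is zero exactly when $Z=0$, and $\Pr[Z=0\mid Z\text{ even}]=2\binom{2t}{t}4^{-t}\ge1/t$.
\end{proof}

\section{Estimating \SC{} in the Query Model}\label{sec:query}

The algorithm is randomized, knows $n$ and $m$, and pays only for queries. It may adaptively ask the following:
\begin{enumerate}
\item A \emph{list query} returns the $j$-th element of a given set, or the $j$-th set containing a given element. These are the queries of \cite{IMRVY}.
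\item A \emph{degree query} returns the length of a list. It can be replaced by $O(\log N)$ list queries.
\item A \emph{membership query} tells whether a given element lies in a given set.
\end{enumerate}
An \emph{$\alpha$-estimator} outputs a number in $[\OPT,\alpha\cdot\OPT]$ with probability at least $2/3$.

\begin{theorem}\label{thm:query}
Let $1<\alpha\le\min\{n,m\}/\log^9N$. The least worst-case number of queries of an $\alpha$-estimator is
\begin{enumerate}
\item[(a)] $\tilde\Theta\big(mn^{1/\lfloor\alpha\rfloor}+n\sqrt m\big)$ if $\alpha$ is a constant and not an integer;
\item[(b)] $\tilde\Theta\big(m/\alpha+n\sqrt m/\alpha^{3/2}\big)$ if $\alpha\ge\log N$.
\end{enumerate}
When $\alpha$ is at most polylogarithmic in $N$, these upper bounds need only list queries, and the algorithm also finds an $\alpha$-approximate cover.
\end{theorem}

We begin with the upper bounds. They use a variant of the iterated sampling in \cite{HIMV,A,IMRVY}. The procedure $\textsc{Test}(W,k,a)$ receives a list $W$ of elements, a guess $k$ for the optimum, and an integer $1\le a\le\log N$. With $\rho=n^{1/a}$, it repeats the following steps $a$ times, or until $W$ is empty:
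\begin{enumerate}
\item Sample each element of $W$ with probability $\min\{1,(k+1)\lambda\rho/|W|\}$, and read the lists of the sampled elements.
\item If no $k$ sets cover the sample, reject. Otherwise choose at most $k$ sets that do.
\item Delete from $W$ all elements of the chosen sets.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:test}
\textsc{Test} never rejects if $k\ge\OPT$. W.h.p., it either rejects or covers $W$ with at most $ak$ sets. If all elements of $W$ have degree at most $d$, it can be implemented, w.h.p., within each of the following budgets: $\tilde O(|W|d)$ list queries; $\tilde O(k\rho d+kn)$ list queries; or $\tilde O(k\rho d+k|W|)$ list and membership queries.
\end{lemma}
\begin{proof}
The first claim is immediate. By Lemma~\ref{lem:sample}, each iteration shrinks $W$ by a factor of at least $\rho$. After $a-1$ iterations we have $|W|\le\rho$, so the last iteration samples all of $W$.

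For the first budget, read all lists of $W$ in advance. For the others, the Chernoff bound shows that each sample has size $O(k\lambda\rho)$, so Step~1 costs $\tilde O(k\rho d)$. Step~3 either reads the chosen sets, or tests each of them against each element of $W$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:query}]
\emph{Small factors.} Fix $a$ and a constant $\varepsilon\in(0,1]$. Try the guesses $k=\lfloor(1+\varepsilon)^j\rfloor$ for $j=0,1,\dots$. For each, let $W$ consist of the elements of degree at most $d=2\lambda m/(\varepsilon k)$, and run $\textsc{Test}(W,k,a)$. The first guess that is not rejected satisfies $k\le(1+\varepsilon)\OPT$.

If $\varepsilon k<1$, then $W=\mathcal U$. Otherwise $\lfloor\varepsilon k\rfloor\ge\lambda m/d$, and this many random sets cover $\mathcal U\setminus W$. We obtain a cover of size at most $(a+\varepsilon)(1+\varepsilon)\OPT$. Taking the better of the first two budgets for each guess, the number of list queries is
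\[
\tilde O\Big(mn^{1/a}+n+\max_k\min\{kn,\,nm/k\}\Big)=\tilde O\big(mn^{1/a}+n\sqrt m\big).
\]
For (a), take $a=\lfloor\alpha\rfloor$ and $\varepsilon$ small. For (b) with polylogarithmic $\alpha$, take $a=\lfloor(\log N)/4\rfloor$ and $\varepsilon=1$.

\emph{Large factors.} Let $\beta=\alpha/(2C\log^2N)$ for a large constant $C$. By the first case we may assume $\beta\ge1$. Sample each element with probability $1/\beta$, and call the sample $R$. W.h.p., $|R|=\tilde O(n/\beta)$. For $k=1,2,4,\dots$, let $U_k$ consist of the elements of degree at most $d=m/(\beta k)$. Run $\textsc{Test}(R\cap U_k,k,a)$ with $a=\lfloor\log N\rfloor$, so that $\rho=O(1)$.

The first guess that is not rejected satisfies $k\le2\,\OPT$, and yields at most $ak$ sets that cover $R\cap U_k$. We apply Lemma~\ref{lem:sample} to all $U_k$ simultaneously. It shows that these sets miss at most $(ak+1)\lambda\beta$ elements of $U_k$, and that $\mathcal U\setminus U_k$ has a cover of size $\lceil\lambda\beta k\rceil$. Hence
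\[
\OPT\le ak+(ak+1)\lambda\beta+\lceil\lambda\beta k\rceil\le C\beta k\log^2N\le\alpha\cdot\OPT ,
\]
and we output $C\beta k\log^2N$. Taking the better of the first and third budgets, the number of queries is
\[
\tilde O\Big(\frac m\beta+\frac n\beta\Big(1+\max_k\min\Big\{k,\frac m{\beta k}\Big\}\Big)\Big)
=\tilde O\Big(\frac m\alpha+\frac{n\sqrt m}{\alpha^{3/2}}\Big).
\]
In both cases we abort if the budget is exceeded, which w.h.p.\ does not happen.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

Throughout this subsection, $N$ is large and $1<\alpha\le\min\{n,m\}/\log^9N$. Put $\gamma=\lceil2\alpha\rceil$ and $r=\lfloor(n-1)/2\rfloor$.

All our hard instances come from \emph{tables}. Let $T$ have $r$ rows, $f$ columns and entries from an ordered alphabet $\Sigma$, where $|\Sigma|\ge2$ and $f|\Sigma|\le m$. We create a set $S_{i,x}$ for each column $i$ and symbol $x$. Each row $v$ gives an element $u_v$ and a \emph{twin} $\bar u_v$, with
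\[
u_v\in S_{i,x}\iff T[v,i]=x,\qquad\qquad \bar u_v\in S_{i,x}\iff T[v,i]\ne x .
\]
The remaining $n-2r\ge1$ elements are \emph{universal}: they lie in all $m$ sets. The remaining $m-f|\Sigma|$ sets contain only universal elements. Any two sets of the same column cover all twins and all universal elements. We say that a family covers row $v$ if it covers $u_v$.

Position $v$ in the list of $S_{i,x}$ holds $u_v$ or $\bar u_v$, and the universal elements come last. The lists of $u_v$ and $\bar u_v$ are sorted by column and then by symbol. They have $1$ and $|\Sigma|-1$ entries per column, respectively. All other lists are fixed. Thus no degree depends on $T$, and \emph{every query can be answered by reading at most one cell of $T$}. For a list query, the same cell also determines the position of the edge in the list of its other endpoint.

A \emph{reader} is a randomized algorithm that adaptively reads at most $Q$ cells and then accepts or rejects. We construct pairs of table distributions, called \emph{small} and \emph{large}. The \emph{advantage} of a reader is the absolute difference between its acceptance probabilities on the two. The following lemma is the core of the paper.

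\begin{lemma}\label{lem:main}
Suppose $n\ge\sqrt{\alpha m}\log^3N$. There are two distributions on tables with $f$ columns, for some $f\geq 1$, such that $\OPT\le2f$ for every small table and $\OPT>4\alpha f$ for a large table with probability $1-o(1)$. Every reader has advantage
\[
O\Big(\frac{Q\,\alpha^{3/2}\log^8N}{n\sqrt m}\Big)+o(1).
\]
\end{lemma}

\paragraph{The construction.}
Let $t=\lceil\log N\rceil$ and $L=t^2$. Let $w$ be the largest even integer that is at most $\sqrt{m/(5\gamma)}/L$, and put
\[
f=Lw,\qquad K=2\gamma f,\qquad g=2K,\qquad \pi=\frac{4tK\ln N}{r}.
\]
Our assumptions give $w\ge12L$, $f=\Theta(\sqrt{m/\alpha})$ and $\pi=O(\sqrt{\alpha m}\log^2N/n)$, so that $\pi\le1$. The alphabet is $\{0,1,\dots,g\}$, which is admissible because $f(g+1)\le5\gamma f^2\le m$. We split the columns into $L$ \emph{blocks} of $w$ columns and make the following independent choices.
\begin{enumerate}
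\item Each column $i$ receives a uniformly random \emph{key} $\sigma_i\in[g]$.
\item Each row has a \emph{type}. It is \emph{hidden} with probability $\pi$ and \emph{ordinary} otherwise.
\item In each row, one uniformly random cell of each block is a \emph{mark}.
\item Each row $v$ receives a vector $b_v\in\{0,1\}^L$. It is drawn from $\nu_{\rm odd}$ for a small table and from $\nu_{\rm even}$ for a large table. We call $b_v(\ell)$ the \emph{bit} of the mark in block $\ell$. A mark is \emph{special} if its row is hidden and its bit is $1$.
\item The marks of ordinary rows hold $0$. Special marks hold the key of their column. Every other cell holds a uniformly random symbol from $[g]$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
A small table has $\OPT\le2f$. A large table has $\OPT>K\ge4\alpha f$ with probability at least $1-N^{-K}$.
\end{lemma}
\begin{proof}
In a small table every hidden row has a special mark. Hence the $2f$ sets $S_{i,0}$ and $S_{i,\sigma_i}$ form a cover.

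In a large table, call a row $v$ \emph{blank} if it is hidden and $b_v=0$. A row is blank with probability at least $\pi/t$, and its cells are then independent and uniform in $[g]$. A fixed family of $K$ sets covers a blank row with probability at most $K/g=1/2$. So each row is, independently, blank and uncovered with probability at least $\pi/(2t)$. The family is a cover with probability at most $e^{-\pi r/(2t)}=N^{-2K}$, and there are at most $N^K$ families.
\end{proof}

\paragraph{A game without symbols.}
A key that has appeared only once looks like any other random symbol. To use this, we replace the table by a referee who knows the types, the marks and the bits. All rows are initially \emph{closed}. A player asks for at most $Q$ distinct cells, each in a row that is still closed. The referee responds as follows.
\begin{enumerate}
\item She announces whether the cell is a mark. If it is, we call it the \emph{seed} of its row.
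\item If the cell is a mark, or is the $(w/2)$-th cell asked for in its row, she \emph{opens} the row and announces its type.
\item When she opens an ordinary row, she announces all its marks.
\item When she opens a hidden row, she \emph{processes} its $L$ marks, one block per step. If the current mark is the seed, or shares its column with an already processed mark, then it and all processed marks in that column become \emph{exposed}. She announces their positions and bits. Otherwise she announces only that the current mark is not exposed.
\end{enumerate}
Only marks of hidden rows are ever processed or exposed.

\begin{lemma}\label{lem:sim}
For every reader there is a player with the same acceptance probability on each of the two distributions.
\end{lemma}
\begin{proof}
The player runs the reader and generates the symbols itself. It forwards each new request in a closed row to the referee. If the row stays closed, the cell is not a mark and gets a fresh uniform symbol from $[g]$.

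When a row is opened, the player fills all its remaining cells. Marks of an ordinary row get $0$. A special mark whose column contains a special mark of an earlier opened row copies the symbol of that mark. Both marks are exposed in this case, so the player knows their positions and bits. Every other cell gets a fresh uniform symbol from $[g]$. Requests in open rows are answered from these values.

Fix the types, marks and bits. The player's procedure is then the construction above with deferred decisions, in which $\sigma_i$ is drawn when the first row with a special mark in column $i$ is opened. No earlier answer depends on $\sigma_i$, because a request for a mark opens its row.
\end{proof}

Let $s=\lfloor w/(6L)\rfloor$. We \emph{stop} the game as soon as an $(s+1)$-st hidden row is opened or some row has $t$ exposed marks. No bits are announced in the step that stops the game. It suffices to treat deterministic players, since we can fix their coins.

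\begin{lemma}\label{lem:same}
The transcript of the game with this stopping rule has the same distribution for small and large tables.
\end{lemma}
\begin{proof}
Types and marks have the same distribution in both cases, so fix them. The game is then a decision tree that adaptively inspects bits, at most $t-1$ of each vector $b_v$. These vectors are independent. The probability of a leaf is therefore a product, over the rows, of probabilities of patterns on at most $t-1$ coordinates. By Lemma~\ref{lem:bits}, each factor is the same in both cases.
\end{proof}

\begin{lemma}\label{lem:stop}
The game is stopped with probability at most $\dfrac{4\pi Q}{ws}+\dfrac{s}{(t-1)!}$.
\end{lemma}
\begin{proof}
\emph{Opened rows.} Given the announcements so far, each mark of a closed row is uniform among the cells of its block that have not been asked for. There are at least $w/2$ of these, so a request hits a mark with probability at most $2/w$. At most $2Q/w$ further rows are opened without a hit. Thus at most $4Q/w$ rows are opened in expectation. The type of a row is independent of everything announced before it. So at most $4\pi Q/w$ hidden rows are opened in expectation, and Markov's inequality gives the first term.

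\emph{Exposed marks.} Let step $(j,\ell)$, for $j\le s$ and $\ell\le L$, be the processing of block $\ell$ of the $j$-th opened hidden row. Fix $j$. A step \emph{succeeds} if it takes place and newly exposes a mark of this row other than its seed. A step concerns one block, so it exposes at most one mark of the row. We bound the probability of success given all earlier announcements.

Steps $(j',\ell)$ with $j'<j$ cannot succeed. Next, consider step $(j,\ell)$ and suppose that its mark is not the seed. Condition also on the positions of all other marks. The mark is uniform on the set $A$ of cells of its block that were not asked for, and $|A|\ge w/2$. Fewer than $s$ marks have been processed in this block. So the step succeeds with probability at most $2s/w$.

Finally, consider a step $(j',\ell)$ with $j'>j$. Let $\mu$ be the mark of the $j$-th opened hidden row in block $\ell$, and suppose that $\mu$ is still unexposed. Condition also on all types, all bits and the positions of all marks except $\mu$. The announcements force $\mu$ to lie in $A$, in a column with no other processed mark. Conversely, moving $\mu$ to any such cell changes no announcement. Hence $\mu$ is uniform on at least $w/2-s\ge w/4$ cells. The column of the mark that is now processed is fixed by the conditioning. So the step succeeds with probability at most $4/w$.

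We have bounded the conditional success probability of each step $x$ by a fixed number $p_x$, where
\[
\sum_xp_x\le L\cdot\frac{2s}w+sL\cdot\frac4w\le1 .
\]
By the chain rule, all steps in a fixed collection $X$ succeed with probability at most $\prod_{x\in X}p_x$. A row has at most one seed, so $t$ exposed marks require $t-1$ successes. This has probability at most
\[
\sum_{|X|=t-1}\ \prod_{x\in X}p_x\le\frac{(\sum_xp_x)^{t-1}}{(t-1)!}\le\frac1{(t-1)!}.
\]
A union bound over $j\le s$ gives the second term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Lemma~\ref{lem:gap} gives the gap. By Lemmas~\ref{lem:sim} and~\ref{lem:same}, the advantage is at most the probability that the game is stopped. In the bound of Lemma~\ref{lem:stop} we have $s/(t-1)!\le N/(t-1)!=o(1)$ and
\[
\frac{\pi}{ws}=O\Big(\frac{\pi L^3}{f^2}\Big)
=O\Big(\frac{\sqrt{\alpha m}\log^2N}{n}\cdot\frac{\alpha\log^6N}{m}\Big)
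=O\Big(\frac{\alpha^{3/2}\log^8N}{n\sqrt m}\Big).\qedhere
\]
\end{proof}

The other terms of Theorem~\ref{thm:query} come from tables with one planted column.

\begin{lemma}\label{lem:const}
Let $\alpha$ be constant, let $a=\lfloor\alpha\rfloor$, and fix an integer $k\ge2$ with $\alpha(k+1)<(a+1)k$. There are two distributions such that $\OPT\le k$ for every small table and $\OPT\ge(a+1)k$ for a large table with probability $1-o(1)$. Every reader has advantage $O\big((Q/m)(\log N/n)^{1/a}\big)$.
\end{lemma}
\begin{proof}
Use $k$ \emph{main} symbols, $2(a+1)k$ \emph{spare} symbols and $f=\lfloor m/|\Sigma|\rfloor$ columns. Let $p=(C\ln N/r)^{1/a}\le1/2$ for a large constant $C$. In a large table, each cell independently holds a uniform spare symbol with probability $p$ and a uniform main symbol otherwise. To obtain a small table, draw a large one, pick a uniform column, and replace the spare symbols in it by main symbols. The $k$ main sets of that column form a cover.

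Fix a family of fewer than $(a+1)k$ sets. It contains all main sets of at most $a$ columns. In such a column, a row of a large table avoids the family with probability at least $p/2$. In any other column that the family touches, it does so with probability at least $1/(2k)$. So each row is independently uncovered with probability at least $(p/2)^a(2k)^{-(a+1)k}$. For large $C$, the family is a cover with probability at most $N^{-(a+1)k-1}$. A union bound gives the gap.

Run a reader with the same coins on a large table and on the small table derived from it. The runs differ only if the first one reads a spare symbol in the chosen column. That run reads at most $pQ$ spare cells in expectation and is independent of the choice of the column. The advantage is therefore at most $pQ/f$.
\end{proof}

\begin{lemma}\label{lem:lin}
There are two distributions such that $\OPT\le2$ for every small table and $\OPT>4\alpha$ for a large table with probability $1-o(1)$. Every reader has advantage $O(Q\alpha/m)$.
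\end{lemma}
\begin{proof}
A large table has $f=\lfloor m/(4\gamma)\rfloor$ columns with independent uniform entries from $[4\gamma]$. A family of $2\gamma$ sets covers a row with probability at most $1/2$. So some such family is a cover with probability at most $N^{2\gamma}2^{-r}=o(1)$. To obtain a small table, overwrite a uniform column with the symbol $1$. Two sets of that column then form a cover. The run on the original table visits this column with probability at most $Q/f$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:query}]
For each of the three pairs of distributions, an $\alpha$-estimator with $Q$ queries yields a reader with advantage at least $1/3-o(1)$. Lemma~\ref{lem:lin} gives $Q=\Omega(m/\alpha)$. If $n\ge\sqrt{\alpha m}\log^3N$, Lemma~\ref{lem:main} gives $Q=\tilde\Omega(n\sqrt m/\alpha^{3/2})$. For smaller $n$, this bound already follows from $Q=\Omega(m/\alpha)$. For constant $\alpha$, Lemma~\ref{lem:const} adds $Q=\tilde\Omega(mn^{1/\lfloor\alpha\rfloor})$.
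\end{proof}

\subsection{Extension to \DS{}}\label{sec:ds}

\begin{corollary}\label{cor:ds}
Fix $\varepsilon>0$. With neighbor, degree and adjacency queries, estimating the domination number of an $N$-node graph within a factor $\alpha$ takes $\tilde\Theta(N^2)$ queries for constant $1<\alpha<2$, and $\tilde\Theta((N/\alpha)^{3/2})$ queries for $2+\varepsilon\le\alpha\le N/\log^{10}N$.
\end{corollary}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:query} to the closed neighborhoods. For factors from $2+\varepsilon$ up to the range of part (b), use part (a) with the factor $\min\{2+\varepsilon,5/2\}$.

For the lower bounds, take the problem graph of a table with $n=\lfloor N/2\rfloor$ and $m=\lceil N/2\rceil$. A cover together with one universal element dominates this graph. Conversely, replacing each element in a dominating set by a set containing it gives a cover. The domination number thus lies in $[\OPT,\OPT+1]$. Since $\alpha(2f+1)<4\alpha f$ and $\alpha(k+1)<(a+1)k$, the gaps of Lemmas~\ref{lem:main} and~\ref{lem:const} still exceed $\alpha$.
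\end{proof}

\section{A Low-Message $KT_0$ Algorithm with Ratio $2+\varepsilon$}\label{sec:kt0}

We now turn to (Q.2) and use the $KT_0$-\textsc{Congest} model:
\begin{enumerate}
\item The network is the problem graph, which need not be connected. A node knows whether it is a set or an element. It sees its edges as numbered ports and knows nothing about its neighbors.
\item All nodes know upper bounds $N$ on the number of nodes and $\Delta$ on the degrees, with $2\le\Delta\le N$. They have distinct identifiers of $O(\log N)$ bits. In an anonymous network, random identifiers serve this purpose w.h.p.
\item The nodes start together and work in synchronous rounds. A message has $O(\log N)$ bits. Local computation is free. At the end, each set knows whether it is in the solution.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every constant $\varepsilon>0$, there is a $KT_0$-\textsc{Congest} algorithm that computes a cover of expected size at most $(2+\varepsilon)\OPT$ in $\mathrm{poly}(N)$ rounds. It sends $\tilde O(N\sqrt\Delta)$ messages, w.h.p.\ and in expectation.
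\end{theorem}

The same holds for \DS{}, as each node can play both a set and an element. We assume $\varepsilon\le1$ and prove the ratio $2+4\varepsilon$, which suffices after rescaling. For $W\subseteq\mathcal U$, let $e(W)$ be the sum of the degrees in $W$. We first need a way to solve a subinstance at a cost close to its number of edges.

\begin{lemma}\label{lem:cluster}
Suppose each element knows whether it belongs to $W$. With $O(e(W)\log N)$ messages and $\mathrm{poly}(N)$ rounds, we can partition $W$ into clusters. Each cluster has a leader that learns which sets contain each of its elements, and can make any of these sets join the solution. For every set $S$, the number $\chi(S)$ of clusters that intersect $S$ satisfies $\E[\chi(S)]\le1+\varepsilon$, and $\chi(S)=O(\log N)$ w.h.p.
\end{lemma}
\begin{proof}
The elements of $W$ exchange identifiers with their sets. All further messages use only the graph $H$ formed by these $e(W)$ edges. Define $\theta$ by $\theta^{-3}=1+\varepsilon/2$. Each $u\in W$ draws an integer $\delta_u\ge0$ with $\Pr[\delta_u\ge x]=\theta^x$ for $x=0,1,\dots$. Choose $\tau=O(\log N)$ such that w.h.p.\ no value exceeds $\tau$, and cap the values at $\tau$.

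Element $u$ starts a wave at time $\tau-\delta_u$. Each node adopts the first wave that reaches it, counting its own and breaking ties by the smallest identifier. It forwards only that wave. The adopters of a wave form a tree of depth at most $\tau+1$. The elements in this tree are a cluster, and its root is the leader. Each edge of $H$ is reported to the leader of its element, and the leader's decision travels back along the same path. With a fixed polynomial schedule, this gives the claimed costs.

The cap changes $\E[\chi(S)]$ by at most $\varepsilon/2$ if $\tau$ is large enough, so we ignore it. By induction along shortest paths, a node $v$ adopts the wave of the $u$ that maximizes $\delta_u-\mathrm{dist}_H(u,v)$, with ties broken as above. Fix a set $S$ in $H$. For the elements $u$ of its component, put $V_u=\delta_u-\mathrm{dist}_H(u,S)$. If an element of $S$ adopts the wave of $u$, the triangle inequality gives $V_u\ge\max_{u'}V_{u'}-2$. Let $Y\ge\chi(S)$ be the number of elements $u$ with this property.

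Fix a collection $B$ of $j$ elements of the component, and let $M_B$ be the maximum of $V_u$ outside $B$, or $-\infty$ if there is none. For every integer $x$ we have $\Pr[\delta_u\ge x+3]\ge\theta^3\Pr[\delta_u\ge x]$. Conditioning on the values outside $B$ gives
\[
\Pr[V_u\ge M_B-2\text{ for all }u\in B]\le\theta^{-3j}\Pr[V_u>M_B\text{ for all }u\in B].
\]
The events on the right are disjoint for distinct $B$ of size $j$. Summing over $B$ yields $\E\binom Yj\le\theta^{-3j}$. For $j=1$, this says $\E[Y]\le1+\varepsilon/2$. In general it gives $\Pr[Y\ge2j]\le(3/2)^j/\binom{2j}j\le(3/4)^j$.
\end{proof}

For any $W'\subseteq W$, an optimal cover $\mathcal O$ of $W'$ restricts to a cover of $P\cap W'$ for each cluster $P$. Therefore
\begin{equation}\label{eq:local}
\sum_P\OPT(P\cap W')\le\sum_{S\in\mathcal O}\chi(S).
\end{equation}

Call an element \emph{heavy} if its degree exceeds $\sqrt\Delta$. Let the \emph{class} $U_j$ consist of the heavy elements with degree in $(2^j,2^{j+1}]$. There are at most $J=\lceil\log\Delta\rceil$ classes. The algorithm has two stages.
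\begin{enumerate}
\item Each heavy element joins a sample $W$ with probability $1/\sqrt\Delta$, and we apply Lemma~\ref{lem:cluster} to $W$. The leader of a cluster $P$ selects an optimal cover of $P$. In addition, for each class $j$ with
\begin{equation}\label{eq:cheap}
\OPT(P\cap U_j)\le\frac\varepsilon J\,\OPT(P),
\end{equation}
it selects an optimal cover of $P\cap U_j$. Every selected set notifies all its elements.
\item We apply Lemma~\ref{lem:cluster} to the elements that are still uncovered. Each leader selects an optimal cover of its cluster.
\end{enumerate}
The additional covers in the first stage are redundant on the sample. Their purpose is to ensure that few elements of high degree remain uncovered \emph{outside} the sample.

\begin{lemma}\label{lem:residual}
W.h.p., the first stage sends $\tilde O(N\sqrt\Delta)$ messages, and the elements it leaves uncovered have $\tilde O(N\sqrt\Delta)$ edges.
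\end{lemma}
\begin{proof}
The quantity $e(W)$ is a sum of independent terms in $[0,\Delta]$ with mean at most $N\sqrt\Delta$. By the Chernoff bound it is $\tilde O(N\sqrt\Delta)$. By Lemma~\ref{lem:sample}, the heavy elements have a cover of size $\tilde O(N/\sqrt\Delta)$. A leader selects at most $(1+\varepsilon)\OPT(P)$ sets. By \eqref{eq:local} and $\chi(S)=O(\log N)$, the first stage thus selects $\tilde O(N/\sqrt\Delta)$ sets. Each sends at most $\Delta$ notifications. This proves the first claim.

Now fix a class $j$. For each cluster $P$, take the selected cover of $P\cap U_j$ if \eqref{eq:cheap} holds, and the selected cover of $P$ otherwise. In both cases we take at most $(J/\varepsilon)\OPT(P\cap U_j)$ sets. Their union $\mathcal C_j$ consists of selected sets and covers $W\cap U_j$. By \eqref{eq:local} and the first part of Lemma~\ref{lem:sample},
\[
|\mathcal C_j|\le\frac J\varepsilon\cdot O(\log N)\cdot\OPT(U_j)=\tilde O(N/2^j).
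\]
The second part of Lemma~\ref{lem:sample} holds for all families at once, so it applies to $\mathcal C_j$. At most $(|\mathcal C_j|+1)\lambda\sqrt\Delta$ elements of $U_j$ remain uncovered. Each has degree at most $2^{j+1}$, so together they have $\tilde O(N\sqrt\Delta)$ edges. There are at most $J$ classes, and the elements that are not heavy have at most $N\sqrt\Delta$ edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The second stage covers all remaining elements. By \eqref{eq:local} and Lemma~\ref{lem:cluster}, the two stages select at most $(1+\varepsilon)^2\OPT$ and $(1+\varepsilon)\OPT$ sets in expectation. The sum is at most $(2+4\varepsilon)\OPT$. Lemmas~\ref{lem:cluster} and~\ref{lem:residual} give the message bound w.h.p. It also holds in expectation, because the algorithm never sends more than $O(N\Delta\log N)$ messages.
\end{proof}

\subsection*{Lower Bound}

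We finally transfer our table bounds by the simulation of G\"otte et al.~\cite{GKSW}.

\begin{theorem}\label{thm:msg}
Let $\Delta\le N$ be sufficiently large. Suppose that, on all instances with at most $N$ nodes and degree at most $\Delta$, a $KT_0$ algorithm outputs a family of expected size at most $\alpha\cdot\OPT$ that is a cover w.h.p. Then on some instance its expected number of messages is
\begin{enumerate}
\item[(a)] $\Omega(N\Delta/\log\Delta)$ if $1<\alpha<2$ is a constant;
\item[(b)] $\Omega\big(N\sqrt\Delta/(\alpha^{3/2}\log^8\Delta)\big)$ if $1<\alpha\le\Delta/\log^{10}\Delta$.
\end{enumerate}
This holds for any number of rounds and any message size, and also for \DS{}.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:const} for (a) and Lemma~\ref{lem:main} for (b), with $\lfloor\Delta/2\rfloor$ elements and as many sets. Put $h=2k$ in (a) and $h=4\alpha f$ in (b). By these lemmas and Section~\ref{sec:ds}, the following holds for both problems and some constant $\kappa>0$. A small table has optimum at most $(1-\kappa)h/\alpha$. A large table has optimum at least $h$ with probability $1-o(1)$ as $\Delta$ grows.

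The network is the disjoint union of $q=\lfloor N/\Delta\rfloor$ independent table instances, either all small or all large. Identifiers are fixed, and ports are list positions. Suppose that the algorithm sends at most $M$ messages in expectation on every instance.

A reader treats its table as a uniformly chosen one of the $q$ components, and simulates that component. Initial states do not depend on the table. For each message, one cell determines the recipient and the port of arrival. The reader rejects if it would need more than $2M/(\kappa q)$ cells. Otherwise it accepts exactly when fewer than $h$ nodes join the solution.

On a small table, the expected number of these nodes is at most $(1-\kappa)h$, and the expected number of messages is at most $M/q$. By Markov's inequality, the reader accepts with probability at least $\kappa-\kappa/2$. On a large table it accepts with probability $o(1)$. So $O(M/q)$ cells suffice for a constant advantage. The two lemmas give $M/q=\Omega(\Delta^2/\log\Delta)$ in (a) and $M/q=\Omega((\Delta/\alpha)^{3/2}/\log^8\Delta)$ in (b).
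\end{proof}

Part (a) is tight up to logarithmic factors: Lemma~\ref{lem:cluster} with $W=\mathcal U$ gives the expected ratio $1+\varepsilon$ with $O(N\Delta\log N)$ messages.

\section{Conclusion and Future Work}

We showed that estimating the optimum of \SC{} within a polylogarithmic factor takes as many queries as finding such a cover, up to polylogarithmic factors, and we determined how the cost falls for larger factors. In the $KT_0$ model, the message complexity of a constant ratio is $\tilde\Theta(N\Delta)$ between $1$ and $2$, and $\tilde\Theta(N\sqrt\Delta)$ above $2$.

Three questions remain. Our bounds do not settle all integer ratios, and in particular not the ratio $2$ itself. For polynomially large $\alpha$, our estimator uses membership queries, and list queries alone may be weaker. Finally, we have not determined how many rounds are needed to reach a constant ratio with $\tilde O(N\sqrt\Delta)$ messages.

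\end{document}
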